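# Reward Distance in Jamming-Resistant Multi-Radio Spectrum Access: Nearly Dimension-Free Bounds and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Ren, Ning and Hu study a sender with $k_s$ radios and a receiver with $k_r$ radios that hop over $n$ channels without a shared secret, the sender sensing with probability $\varepsilon$. Their main theorem bounds the normalized distance between the rewards of the two parties' best fixed strategies by $20\max\{k_s^2,k_r\}\sqrt{n\ln n/(\varepsilon T)}$. We show that for their algorithm this distance need not tend to zero. We then prove a stronger bound for a new protocol. Let $k=\max\{k_s,k_r\}$. If $n\ge 2k-1$, or if radios may be left idle, then with probability $1-\delta$ the normalized distance and both normalized regrets are
$$O\Big(\sqrt{k_sk_r\ln(n/\delta)/T}+k\ln(nT/\delta)/(\varepsilon T)\Big)$$
against every adaptive jammer. Acknowledgements are assumed reliable. For $\varepsilon<1$ they carry a count, and packets carry one flag bit. When $k_s\ne k_r$ and all radios must be used, the rate $T^{-1/2}$ is optimal for $n\ge2k-1$, whereas for $n\le 2k-\min\{k_s,k_r\}-1$ the optimal rate is $T^{-1/3}$.

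**Index Terms**—Anti-jamming, cognitive radio networks, adversarial bandits, negative regret.

## 1 Introduction

Secondary users of a cognitive radio network must find each other on channels that are neither occupied by primary users nor jammed. Without a shared key they can use uncoordinated frequency hopping [2], [3]. Wang, Ren, Ning and Hu [1] make the hopping adaptive by running a bandit algorithm in the style of [4], [5] at each end. They derive regret bounds of $6k_r\sqrt{Tn\ln n}$ for the receiver and $14k_s^2\sqrt{Tn\ln n/\varepsilon}$ for the sender. Their Theorem 1 adds these to bound the *reward distance*, the difference between the two parties' best fixed rewards in hindsight.

Single-learner regret is now well understood. The minimax pseudo-regret with $k\le n/2$ plays is of order $\sqrt{knT}$ [6]. With one play and feedback in a fraction $\varepsilon$ of the rounds, it is of order $\sqrt{nT/\varepsilon}$ [7]. Against adaptive adversaries, order $\sqrt{nT\ln(n/\delta)}$ is necessary at confidence $1-\delta$ even for one play [8]. Substituting a better worst-case regret bound into [1] therefore cannot remove the factor $\sqrt{n/\varepsilon}$.

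Moreover, upper bounds on regret do not control the reward distance, because regret can be negative. Lower bounds on regret that hold for every reward sequence are known under full information [9], [10]. We know of no valid earlier bound on the reward distance for general $k_s,k_r$.

We obtain such a bound by letting the two parties balance their deliveries across channels. Write $k=\max\{k_s,k_r\}$ and $m=\min\{k_s,k_r\}$. Our contributions are as follows.

- We give a three-channel instance on which the algorithm of [1] has linear reward distance (Proposition 1).
- For $n\ge2k-1$, we bound the distance and both regrets by $O(\sqrt{k_sk_rT\ln(n/\delta)})$ plus a term logarithmic in $T$ (Theorem 1). For fixed $\delta$, the leading term improves the distance bound stated in [1] by a factor of order at least $\sqrt{n/\varepsilon}$. The gain in $\varepsilon$ uses cumulative acknowledgements. The gain in $n$ does not.
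- If at most $j$ channels are blocked per slot, where $k\le2j$ and $n\ge4j-1$, the protocol has the best worst-case throughput possible without a shared secret (Theorem 2). For $n\ge2k$, an extension also gives each party $O(\sqrt T)$ regret against an arbitrary partner (Theorem 3).
- For $m<k$ with all radios in use, the minimax expected distance is $\Theta(\sqrt T)$ if $n\ge2k-1$ and $\Theta(T^{2/3})$ if $n\le2k-m-1$ (Theorem 4). For $m=1$ this covers every $n$.

## 2 Models and Assumptions

### 2.1 System Model

Let $1\le k_s,k_r<n$. We write $x\in\{s,r\}$ for a party and $\bar x$ for its partner. Slot $t\le T$ proceeds as follows.

1. The environment fixes $z_t\in\{0,1\}^n$. Channel $f$ is *clear* if $z_{f,t}=1$ and *blocked* otherwise.
2. Each party chooses a set $I^x_t$ of $k_x$ channels using private coins. The sender also draws a sensing bit $R_t$ with $\mathbb P(R_t=1)=\varepsilon$.
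3. A packet is delivered on each clear channel of $I^s_t\cap I^r_t$. The receiver observes the deliveries. The sender observes them, through acknowledgements (ACKs), only if $R_t=1$.

Step 3 matches the feedback used by the estimators of [1]. A sender that stays silent whenever it does not sense is covered by setting $z_t=0$ in those slots and taking $\varepsilon=1$.

We let a packet carry the bit $R_t$ and an ACK carry a delivery count. Neither field is secret, and neither is needed when $\varepsilon=1$. As in Theorem 1 of [1], ACKs are not jammed and packets cannot be forged.

### 2.2 Threat Model

The environment represents both the primary users and the jammer. It is computationally unbounded, knows the protocol, and sees all past choices and messages. It does not see the private coins of the current slot.

### 2.3 Performance Measures

For a vector $v$, let $v_{(i)}$ be its $i$-th largest entry, and let $\mathrm{top}_i\,v=v_{(1)}+\dots+v_{(i)}$. Party $x$ has channel rewards $g^x_{f,t}=z_{f,t}\mathbf 1[f\in I^{\bar x}_t]$, with cumulative sums $G^x_{f,t}$. Its best fixed strategy earns $G^{max}_t(x)=\mathrm{top}_{k_x}G^x_t$.

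Let $\widehat G_t$ be the number of deliveries. The *regret* of $x$ is $G^{max}_t(x)-\widehat G_t$, and the *reward distance* is
$$\Delta_t=|G^{max}_t(s)-G^{max}_t(r)|.$$

## 3 Analysis of the Existing Protocol

The last step of the proof of [1, Theorem 1] bounds $\Delta_T$ by the sum of the two regret bounds. This requires lower bounds on the regrets, and the conclusion can fail.

We recall that algorithm for $\varepsilon=1$. A party draws a set with probability proportional to the product of its channel weights $w_f$. With probability $\gamma$ it draws uniformly from a covering family instead. Let $q^x_f$ be the resulting marginal, and let $d_f$ indicate a delivery on $f$. The weight $w_f$ is multiplied by $e^{\eta g'_f}$, where $g'_f=(d_f+\beta)/q^x_f$. Each of $\beta,\eta,\gamma$ is $\Theta(T^{-1/2})$, and the sender uses $\gamma=2\eta n$.

**Proposition 1:** Let $n=3$, $k_s=1$, $k_r=2$ and $\varepsilon=1$. Let only channel 1 be clear up to slot $T_1=\lfloor T/8\rfloor$, and only channel 2 afterwards. For every $a>0$ there is $c>0$ such that Algorithm 1 of [1] has $\mathbb P(\Delta_T\ge cT)\ge1-a$ for all large $T$.

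*Proof:* Consider the receiver first. Its marginals are $q^r_f=(1-\gamma)(1-\pi_f)+\gamma c_f$, where $\pi$ is the distribution proportional to $1/w_f$ and $c_f\in[1/2,1]$.

Fix $f\in\{1,2\}$ and put $\lambda=\ln(w_3/w_f)$. Channel 3 never delivers, so one slot raises $\lambda$ by at most $\eta\beta(1/q^r_3-1/q^r_f)\le2\eta\beta/\gamma$. If $\lambda\ge0$, then $q^r_3\ge1/2$ and $q^r_f\le q^r_3+\gamma$, so the increase is at most $4\eta\beta\gamma=O(T^{-3/2})$. Hence $\lambda\le O(T^{-1/2})$ throughout. It follows that $\pi_f\le1/2+o(1)$, and $q^r_f\ge1/3$ for large $T$.

For the sender, let $G'_{f,t}$ be the cumulative sum of $g'_f$. We have $\eta g'_f\le1$ and $q^s_fg'_f\le2$. Applying $e^u\le1+u+u^2$ to the total weight and telescoping gives
$$(1-\gamma-6\eta)\max_fG'_{f,t}\le\widehat G_t+3\beta T+(\ln3)/\eta .$$
Since $\widehat G_t\le T$, on every run
$$\max_fG'_{f,t}\le\widehat G_t+O(\sqrt T)\qquad(t\le T).\tag{1}$$

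Taking expectations in (1) at $t=T_1$ gives $\mathbb E\sum_{t\le T_1}q^r_{1,t}(1-q^s_{1,t})=O(\sqrt T)$. So, for some constant $K$, we have $\sum_{t\le T_1}q^s_{2,t}\le K\sqrt T$ with probability at least $1-a/2$. On this event, Cauchy–Schwarz gives
$$G'_{2,T_1}=\sum_{t\le T_1}\beta/q^s_{2,t}\ge\frac{\beta T_1^2}{K\sqrt T}\ge2cT$$
for some $c>0$.

The martingale $\sum_{t>T_1}(d_{2,t}/q^s_{2,t}-g^s_{2,t})$ has variance at most $3T/\gamma=o(T^2)$. Thus, outside a further event of vanishing probability,
$$G'_{2,T}\ge2cT+G^s_{2,T}-o(T),\qquad G^s_{2,T}\ge7T/24-o(T)>G^s_{1,T}.$$
Now (1) yields $\widehat G_T\ge G^{max}_T(s)+cT$. All deliveries are on channels 1 and 2, so $G^{max}_T(r)\ge\widehat G_T$. □

## 4 Jamming-Resistant Spectrum Access by Balanced Hopping

### 4.1 Scheme Overview

Both parties hop uniformly within a common *band* of $b$ channels, which may change in every slot. Their cumulative reward vectors are then nearly proportional to the vector of delivery counts. The two benchmarks average the top $k_s$ and the top $k_r$ entries of this vector, so they agree if its top entries are level.

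We keep these entries level by *resting* any channel that gets ahead, in the spirit of greedy load balancing [11]. The band can be chosen freely among the other channels.

### 4.2 The Construction

Fix $\delta\in(0,1)$ and an integer $b\ge k$, and put $L=\ln(16n/\delta)$. There are two parameter settings.

- *Basic*, for $n\ge2b-1$: $\ell=b$ and $\gamma=0$.
- *Probing*, for $n\ge2b$: $\ell=b+1$ and $\gamma=\min\big\{\varepsilon/(2b),\sqrt{(n-b)L/(k_sk_rT)}\big\}$.

The probing setting is needed only in Section 5.

**Algorithm 1: Balanced Hopping.**

*Initialization:* Both parties set $C_f=0$ for all $f$. The receiver sets $S_f=0$ for all $f$.

*For* $t=1,\dots,T$:

1. Channel $f$ rests if $C_f>C_{(\ell)}$. Choose a band $V_t$ of $b$ non-resting channels by any rule based on common information.
2. Each party $x$ draws a uniform $k_x$-subset of $V_t$ and an independent uniform $u_x\in[0,1]$. The sender sets $R_t=\mathbf 1[u_s\le\varepsilon]$.
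3. If $u_x<\gamma k_x$, party $x$ *probes*: it moves one uniformly chosen radio to a uniform channel outside $V_t$.
4. For each delivery on a channel $f\in V_t$, the receiver increments $S_f$ and puts it in the ACK. If $R_t=1$, both parties set $C_f=S_f$.

At most $\ell-1\le n-b$ channels rest, so a band exists. The two parties always hold the same $C$. With the rule "take the lowest-numbered non-resting channels", a slot takes $O(n)$ operations.

Put $\varepsilon_s=\varepsilon$ and $\varepsilon_r=1$, and define
$$p_x=\frac{(1-\gamma)k_x}{b},\qquad \pi_x=\frac{(\varepsilon_x-\gamma)k_x}{b},\qquad \rho_x=\frac{\gamma k_x}{n-b}.$$
Party $x$ uses a given band channel with probability $p_x$. It uses that channel and observes the outcome with probability $\pi_x$. It uses a given outside channel with probability $\rho_x\le p_x$, and then always observes the outcome. We also write
$$\kappa=p_sp_r,\qquad \omega_x=\pi_x/p_x\ge\varepsilon_x/2,\qquad b'=b/(1-\gamma)\le\ell\le2b .$$

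### 4.3 Theoretical Analysis

We use the following form of Freedman's inequality [12].

**Lemma 1:** Let $\xi_t\in\{0,1\}$ be adapted, with conditional means $\mu_t$ satisfying $\sum_{t\le T}\mu_t\le v$ surely. With probability at least $1-2e^{-L}$, all partial sums of $\xi_t-\mu_t$ up to time $T$ have absolute value at most $\sqrt{2vL}+L$.

**Theorem 1:** In either setting, for every band rule and every environment, with probability at least $1-\delta$ the following hold for all $t\le T$ and $x\in\{s,r\}$:
$$\Delta_t\le8\sqrt{k_sk_rTL}+\frac{12b(L+\ln T)}{\varepsilon},$$
$$G^{max}_t(x)-\widehat G_t\le4\sqrt{k_sk_rTL}+\frac{9b(L+\ln T)}{\varepsilon}.$$

*Proof:* Put $\sigma=\sqrt{k_sk_rTL}$ and $H=\lceil2(L+\ln T)/\varepsilon\rceil\le3(L+\ln T)/\varepsilon$. We suppress the time index.

*Step 1: rewards follow the delivery counts.* Let $N_f$ count the slots in which $f$ is clear and in the band. Apply Lemma 1, conditioning in slot $t$ on the past, $z_t$ and $V_t$. Except with probability $6ne^{-L}$, at all times and for all $f$ and $x$,
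$$|S_f-\kappa N_f|\le\sqrt{2\kappa TL}+L,\tag{2}$$
$$|G^x_f-p_{\bar x}N_f|\le\rho_{\bar x}T+\sqrt{2p_{\bar x}TL}+L.\tag{3}$$
The parameters satisfy
$$k_xp_{\bar x}=b'\kappa,\qquad b'^2\kappa=k_sk_r,\qquad k_x^2p_{\bar x}\le k_sk_r,\qquad k_x\rho_{\bar x}T\le\sigma .$$
Multiplying (2) by $b'$ and (3) by $k_x$ gives
$$|k_xG^x_f-b'S_f|\le(1+2\sqrt2)\sigma+3bL\le E,\qquad\text{where }E=4\sigma+3bL.\tag{4}$$

*Step 2: the top counts are level.* Given the past and an in-band delivery on $f$, we have $R_t=1$ with probability $\omega_s\ge\varepsilon/2$. Any specified run of $H$ consecutive in-band deliveries on $f$ therefore occurs entirely with $R_t=0$ with probability at most $e^{-\varepsilon H/2}\le e^{-L}/T$. Hence, except with probability $ne^{-L}$, we always have $0\le S_f-C_f\le H-1$ for every $f$.

A count $S_f$ increases only when $f$ is not resting. Just before such an increase,
$$S_f\le C_{(\ell)}+H-1\le S_{(\ell)}+H-1 .$$
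Since $S_{(\ell)}$ never decreases, at all times
$$S_{(1)}\le S_{(\ell)}+H.\tag{5}$$

*Step 3: conclusion.* The benchmark $G^{max}(x)$ is the average of the $k_x$ largest entries of $k_xG^x$. Since $k_x\le\ell$, (4) and (5) give, for both parties,
$$b'S_{(\ell)}-E\le G^{max}(x)\le b'S_{(\ell)}+b'H+E .$$
Thus $\Delta\le2E+2bH$. Moreover $\widehat G\ge\ell S_{(\ell)}\ge b'S_{(\ell)}$, so each regret is at most $E+2bH$. The total failure probability is at most $7ne^{-L}<\delta$. □

**Discussion.** Taking $b=k$ gives the bound in the abstract. If $n<2k-1$ and radios may be idle, add permanently blocked dummy channels until there are $2k-1$. A radio assigned to a dummy channel is switched off. The dummies contribute nothing to the benchmarks, so the same order of bound holds for all $k_s,k_r<n$.

The count in the ACK is needed only to remove $\varepsilon$ from the leading term. With plain ACKs, use the basic setting and add $1/\varepsilon$ to $C_f$ at each delivery with $R_t=1$. Then $C_{(1)}\le C_{(b)}+1/\varepsilon$, and Lemma 1 gives $|C_f-\kappa N_f|\le\sqrt{2\kappa TL/\varepsilon}+L/\varepsilon$. Together with (2), this replaces Step 2 and gives bounds of $O(\sqrt{k_sk_rTL/\varepsilon}+bL/\varepsilon)$.

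A small distance alone does not make a protocol useful. If $k_s=k_r$, two parties that stay on the same fixed channels have distance zero and are easily jammed. We therefore also bound the throughput. Parts (a) and (b) below are a multi-radio form of the known principle that a band twice the jammer's size is best [2], [3].

**Theorem 2:** Consider the basic setting.

(a) If at most $j$ channels are blocked per slot, then $\mathbb E\widehat G_T\ge k_sk_r(b-j)T/b^2$. For $b=2j$, this is $k_sk_rT/(4j)$.

(b) Let $1\le j<n$. For every protocol whose parties have independent private randomness, some environment that blocks $j$ channels per slot forces $\mathbb E\widehat G_T\le k_sk_rT/(4j)$.

(c) Suppose the parties have a public random string and $z_1,\dots,z_T$ are fixed in advance. There is a band rule such that, for every channel set $U$ with $|U|\ge b$,
$$\mathbb E\widehat G_T\ge\frac{k_sk_r}{b|U|}\sum_{t\le T}\Big(\sum_{f\in U}z_{f,t}-(b-1)\Big)-\frac{\sqrt{2bnT\ln(n/b)}}{\varepsilon}.$$

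*Proof:* (a) Each band contains at least $b-j$ clear channels. Each of these delivers with probability $\kappa=k_sk_r/b^2$.

(b) The pairs of private random strings consistent with the past choices and messages form a product set. So $I^s_t$ and $I^r_t$ are conditionally independent, with marginals $a_f$ and $a'_f$ that the environment can compute. Put $y_f=\sqrt{a_fa'_f}$. By Cauchy–Schwarz, $\sum_fy_f\le\sqrt{k_sk_r}$. Block the $j$ channels with the largest $y_f$. The expected number of deliveries is then
$$\sum_{i>j}y_{(i)}^2\le y_{(j)}\big(\sqrt{k_sk_r}-jy_{(j)}\big)\le\frac{k_sk_r}{4j}.$$

(c) We use entropic mirror descent over $b$-sets [6, Section 3]. It draws a set $P_t$ with marginals $w_{f,t}$. Given nonnegative unbiased loss estimates $\hat c_{f,t}$ with $\mathbb E[w_{f,t}\hat c_{f,t}^2]\le1$, its expected regret against each fixed $b$-set is at most $\sqrt{2bnT\ln(n/b)}$. This holds even if the losses depend on the past.

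Draw $P_t$ from the public string, and form $V_t$ by replacing its resting members. Let $o_{f,t}$ indicate a delivery on $f$ with $R_t=1$. Let $\tilde z_{f,t}$ indicate that $f$ is clear and not resting. Both parties can compute
$$\hat c_{f,t}=\mathbf 1[f\in P_t](1-o_{f,t})/w_{f,t}.$$
This estimate satisfies the moment condition and has conditional mean $1-\varepsilon\kappa\tilde z_{f,t}$. Hence, for every $b$-set $P$,
$$\mathbb E\widehat G_T\ge\kappa\,\mathbb E\sum_t\sum_{f\in P_t}\tilde z_{f,t}\ge\kappa\,\mathbb E\sum_t\sum_{f\in P}\tilde z_{f,t}-\frac{\sqrt{2bnT\ln(n/b)}}{\varepsilon}.$$
Average over $P\subseteq U$, and use that at most $b-1$ channels rest. □

With $b=k$, part (c) gives asymptotically at least $m(\alpha-(k-1)/|U|)$ packets per slot, where $\alpha$ is the average availability of the unknown set $U$. Theorem 1 holds for this band rule even if the jammer is adaptive and knows the string. Resting does have a cost: when very few channels are ever clear, the throughput can be far below that of the best fixed channels.

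## 5 Retaining Low Regret Against an Arbitrary Partner

The regret bounds of [1] hold whatever the partner does. We recover a guarantee of this kind by monitoring the play and switching to a safe algorithm when necessary. This device is familiar from learning in games [13].

### 5.1 The Extended Construction

Let $\mathcal F^x$ be any algorithm whose regret is at most $F_x$ with probability $1-\delta$, against adaptive rewards and under the feedback of party $x$. The subroutines of [1], [5] are examples.

Run Algorithm 1 in the probing setting. Party $x$ records the number $K^x_f$ of in-band rewards it has itself observed on $f$, and the number $O^x$ of rewarded probes. Put $d_x=\sqrt{2\pi_xTL}+L$. The party switches permanently to a fresh copy of $\mathcal F^x$ as soon as
$$O^x>4L\qquad\text{or}\qquad K^x_{(1)}-K^x_{(b)}>4d_x+\omega_xH .$$

### 5.2 Analysis

**Theorem 3:** Let $n\ge2b$. If both parties follow the extended protocol, then with probability at least $1-\delta$ neither switches and the bounds of Theorem 1 hold.

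If party $x$ follows it against arbitrary adaptive rewards in $\{0,1\}^n$ and arbitrary header fields, then with probability at least $1-2\delta$ its regret is at most
$$F_x+O\Big(\sqrt{knTL/\varepsilon_x}+bn(L+\ln T)/\varepsilon\Big).$$

*Proof:* For the first claim, consider the run without switching. An out-of-band delivery has probability at most $(n-b)\rho_s\rho_r\le L/T$ per slot, so Lemma 1 gives $O^x\le4L$. Lemma 1 also gives $|K^x_f-\omega_x\kappa N_f|\le d_x$. By (2), $|K^x_f-\omega_xS_f|\le2d_x$, and then (5) rules out the second test. Including the events of Theorem 1, the failure probability is at most $(11n+2)e^{-L}<\delta$.

For the second claim, stop at the switch, or at $T$ if there is none. Up to this time, let $J_f$ be the total reward available on $f$ while it is in the party's band. Let $J^{out}$ be the total reward available outside the band. The following three bounds fail with total probability at most $(2n+2)e^{-L}<\delta$.

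First, $\exp((1-e^{-1})\rho_xJ^{out}-O^x)$ is a supermartingale, because $O^x$ increases by at most one per slot. Since $O^x\le4L+1$,
$$J^{out}\le2(O^x+L)/\rho_x\le12L/\rho_x=O\big(\sqrt{knTL}+bnL/\varepsilon\big).$$

Second, Lemma 1 gives $|K^x_f-\pi_xJ_f|\le d_x$. The stopping rule then implies
$$k_x(J_{(1)}-J_{(b)})\le\frac{k_x(6d_x+\omega_xH+1)}{\pi_x}=O\big(\sqrt{k_xbTL/\varepsilon_x}+bH\big).$$

Third, by the maximal Azuma–Hoeffding inequality, the party earns at least
$$p_x\sum_fJ_f-k_x\sqrt{TL}\ \ge\ k_xJ_{(b)}-\gamma k_xT-k_x\sqrt{TL}.$$
Each of the last two terms is at most $\sqrt{knTL}$.

Any fixed strategy earns at most $k_xJ_{(1)}+J^{out}$. This bounds the regret up to the switch, and the remaining slots add at most $F_x$. □

## 6 Optimality and the Phase Transition

Fix $n$, $\varepsilon$ and $k_s\ne k_r$, and require all radios to be used in every slot. Let $D^*(T)$ be the infimum over protocols of the supremum over environments of $\mathbb E\Delta_T$. Constants in this section may depend on the fixed parameters.

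**Theorem 4:** We always have $D^*(T)=\Omega(\sqrt T)$ and $D^*(T)=O(T^{2/3})$. Moreover,
$$D^*(T)=\begin{cases}\Theta(\sqrt T)&\text{if } n\ge2k-1,\\ \Theta(T^{2/3})&\text{if } n\le2k-m-1.\end{cases}$$
The lower bounds hold even if the parties share a secret.

In particular, no protocol attains the rate stated in [1] when $(n,k_s,k_r)=(4,1,3)$. The exponent $2/3$ comes from having to estimate a mean that may rarely be sampled. A similar tension appears in regret–estimation trade-offs [14], although we make no assumption on regret here.

*Proof:* Let $A_t$ be the chosen set of size $m$, and $B_t$ the one of size $k$. Put
$$X_f=\sum_tz_{f,t}\mathbf 1[f\in A_t],\qquad Y_f=\sum_tz_{f,t}\mathbf 1[f\in B_t].$$
Then $\Delta=|\mathrm{top}_mY-\mathrm{top}_kX|$.

*Upper bounds.* The basic setting does not depend on $\delta$. Integrating the tail bound of Theorem 1 therefore gives $O(\sqrt T)$ when $n\ge2k-1$.

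For general $n$, fix $B_t=B$ and keep $A_t\subseteq B$, so that $\mathrm{top}_kX=\widehat G_T$. The party with $m$ radios explores with probability $\nu=\varepsilon T^{-1/3}$, doing so only in slots where it has feedback. It then plays a uniform $m$-subset of $B$ and sets $\hat z_{f,t}=kz_{f,t}/(\nu m)$ on that subset. All other estimates are zero, so $\hat z_t$ is unbiased on $B$.

In the other slots it draws an $m$-subset $I$ from $w_t(I)\propto\exp(\eta\sum_{u<t}\hat z_u(I))$. Here $\eta=T^{-2/3}$ and $\hat z_u(I)=\sum_{f\in I}\hat z_{f,u}$. Let $\Phi_t=\eta^{-1}\ln\sum_I\exp(\eta\sum_{u\le t}\hat z_u(I))$. For large $T$,
$$0\le\Phi_t-\Phi_{t-1}-\sum_Iw_t(I)\hat z_t(I)\le\eta\sum_Iw_t(I)\hat z_t(I)^2 .$$
The left inequality is Jensen's, used as in [9]. The right side has expected sum at most $\eta Tk^2/\nu$.

Also, $\Phi_T-\Phi_0$ is within $O(1/\eta)$ of $\max_I\sum_t\hat z_t(I)$. Replacing estimates by true rewards, and mean rewards by realized ones, costs $O(\sqrt{T/\nu})$ in expected absolute value by martingale variance bounds. Exploration slots cost $O(\nu T)$. Every term is $O(T^{2/3})$.

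For the lower bounds, let a single randomized controller choose both sets and observe $z_t$ on $A_t$ in every slot. It can simulate any protocol.

*The $\sqrt T$ lower bound.* Let $\mathcal H_t$ record the chosen sets and the observed values. Choose $f_t$ with $\mathbb P(f_t\in B_t\setminus A_t\mid\mathcal H_{t-1})\ge1/n$. Such a channel exists because $k>m$. Make $f_t$ clear with probability $1/2$, and block all other channels.

Let $u_f$ count the slots with $f_t=f$, and let $h_f$ count those among them with $f\in B_t\setminus A_t$. Given $\mathcal H_T$, the vector $X$ is determined. The $Y_f$ are conditionally independent, and each is a constant plus a $\mathrm{Bin}(h_f,1/2)$ variable. Let $f^*$ maximize the conditional mean $\bar Y_f$.

With probability tending to one, $h_f\ge u_f/n-T^{2/3}$ for all $f$. Some $u_f$ is at least $T/n$. For large $T$ it follows that $u_{f^*}\ge\bar Y_{f^*}\ge T/(3n^2)$, and so $h:=h_{f^*}\ge T/(4n^3)$.

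With conditional probability at least $2^{1-n}$, every other $Y_f$ is at most its mean. Fix such values. On the event $Y_{f^*}\ge\bar Y_{f^*}$, which has probability at least $1/2$, the quantity $\mathrm{top}_mY-\mathrm{top}_kX$ equals $Y_{f^*}$ plus a constant. Each atom of $\mathrm{Bin}(h,1/2)$ has mass at most $h^{-1/2}$. Hence $\Delta_T>\sqrt h/16$ with probability at least $1/4$ for large $h$. This gives $\mathbb E\Delta_T=\Omega(\sqrt T)$.

*The $T^{2/3}$ lower bound.* Let $n\le2k-m-1$, and suppose $\mathbb E\Delta_T\le D_0$ in every environment. Put $D=20D_0+5\sqrt{nT}$. An environment can freeze the distance by blocking all channels once it exceeds $D$. So, by Markov's inequality, every environment has
$$\mathbb P\big(\max_t\Delta_t>D\big)\le1/20.\tag{6}$$
Put $\theta=160n^4D/T$. If $\theta>1/4$, then $D_0=\Omega(T)$ and we are done. Assume $\theta\le1/4$.

Split the channels into a set $U$ of size $n-k+m\le k-1$ and a set $W$ of size $k-m\ge n-k+1$. Every $B_t$ contains at least $m$ channels of $U$ and at least one of $W$.

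For the first $T_1=\lfloor T/(4n)\rfloor$ slots, clear exactly $U$. Let $y=Y_{(m)}$ at time $T_1$. Each of these slots adds to some channel outside the top $m-1$ at time $T_1$, so
$$T/(8n^2)\le T_1/n\le y\le T_1 .$$
In particular $\theta y\ge20n^2D$.

Afterwards, block $U$. In each slot clear all of $W$ if $\zeta_t=1$ and none of it otherwise. The $\zeta_t$ are independent Bernoulli variables with mean $\mu\in\{1/2,\,1/2+\theta\}$. In this second phase, define three counts:

- $M_f$ is the number of slots with $f\in B_t$;
- $P$ is the number of slots in which $A_t$ meets $W$, the only slots that reveal $\zeta_t$;
- $Q$ is the number of those $P$ slots with $\zeta_t=1$.

Let $\tau$ be the first time at which $\max_{f\in W}M_f=\lceil2y/(1+\theta)\rceil$. Then $\tau\le T_1+2nT_1\le T$.

The processes $Y_f-\mu M_f$ for $f\in W$, together with $Q-\mu P$, are at most $n$ martingales, each of variance at most $T/4$. By Kolmogorov's inequality and (6), with probability at least $0.94$ all of them, and also $\Delta_t$, stay within $D$ of zero. We work on this event.

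Between $T_1$ and $\tau$, the increments of $\mathrm{top}_mY$ and $\mathrm{top}_kX$ differ by at most $2D$. Since $|U|\le k-1$, the increment of $\mathrm{top}_kX$ lies between $\max_WX_f$ and $\sum_WX_f$. The increment of $\mathrm{top}_mY$ is zero if $\max_WY_f\le y$, and it is always at least $\max_WY_f-y$.

If $\mu=1/2$, then at time $\tau$,
$$\max_WY_f\le\frac{y}{1+\theta}+1+D\le y .$$
So $\max_WX_f\le2D$. This gives $Q\le2nD$ and $P\le2(Q+D)\le6nD$.

If $\mu=1/2+\theta$, then at time $\tau$,
$$\max_WY_f\ge\frac{1+2\theta}{1+\theta}\,y-D\ge y+\frac{\theta y}2-D .$$
So $mP\ge\sum_WX_f\ge\theta y/2-3D>6n^2D$, and hence $P>6nD$.

The event $\{P_\tau\le6nD\}$ thus has probability at least $0.94$ under the first mean and at most $0.06$ under the second. It is determined by the controller's coins and the first $\lfloor6nD\rfloor$ revealed values of $\zeta$. Each value contributes Kullback–Leibler divergence at most $4\theta^2$. Pinsker's inequality gives
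$$0.88\le\theta\sqrt{12nD}.$$
Therefore $D=\Omega(T^{2/3})$, and so $D_0=\Omega(T^{2/3})$. □

## 7 Conclusion

Separate regret guarantees for the sender and the receiver do not control their reward distance. Balancing deliveries does, when $n\ge2k-1$ or radios may be idle. The resulting bound depends only logarithmically on the number of channels. With cumulative ACKs, its leading term does not depend on the sensing probability.

Our lower bounds establish optimality in $T$ only. With all radios in use, the exponent remains open for $2\le m<k$ and $2k-m\le n\le2k-2$. We also leave open the case of jammed ACKs.

## References

[1] Q. Wang, K. Ren, P. Ning, and S. Hu, "Jamming-resistant multi-radio multi-channel opportunistic spectrum access in cognitive radio networks." Preliminary version by Q. Wang, K. Ren, and P. Ning in *Proc. ICNP*, 2011.

[2] M. Strasser, C. Pöpper, S. Čapkun, and M. Čagalj, "Jamming-resistant key establishment using uncoordinated frequency hopping," in *Proc. IEEE Security and Privacy*, 2008.

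[3] D. Meier, Y. A. Pignolet, S. Schmid, and R. Wattenhofer, "Speed dating despite jammers," in *Proc. DCOSS*, 2009.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[5] A. György, T. Linder, G. Lugosi, and G. Ottucsák, "The on-line shortest path problem under partial monitoring," *J. Mach. Learn. Res.*, 2007.

[6] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, 2014. arXiv:1204.4710.

[7] J.-Y. Audibert and S. Bubeck, "Regret bounds and minimax policies under partial monitoring," *J. Mach. Learn. Res.*, 2010.

[8] F. Bacchiocchi, T. Cesari, and R. Colomboni, "An efficient minimax-optimal algorithm for adversarial $m$-set bandits," arXiv:2608.12231, 2026.

[9] E. Gofer and Y. Mansour, "Lower bounds on individual sequence regret," *Machine Learning*, 2016.

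[10] C. Guzmán, N. A. Mehta, and A. Mortazavi, "Best-case lower bounds in online learning," in *Proc. NeurIPS*, 2021. arXiv:2106.12688.

[11] R. L. Graham, "Bounds for certain multiprocessing anomalies," *Bell Syst. Tech. J.*, 1966.

[12] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

[13] C. Daskalakis, A. Deckelbaum, and A. Kim, "Near-optimal no-regret algorithms for zero-sum games," in *Proc. SODA*, 2011.

[14] D. Simchi-Levi and C. Wang, "Multi-armed bandit experimental design: Online decision-making and adaptive inference," in *Proc. AISTATS*, 2023.
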